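# A calibrated max lower bound strategy for treatment personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment strategy estimated from a trial should come with a guarantee on its gain over the reference treatment. Balazard, Biau, Ravaud and Porcher (2019) proposed to select the strategy that maximizes a credible lower bound on this gain. For one covariate and a significant interaction, they proved that this strategy personalizes, with a positive bound, exactly when some patient benefits significantly. We extend their theorem to any number of covariates in the Gaussian linear model, and replace the credible bound by a confidence bound that is valid at every sample size. Our guarantee is strictly larger than the one given by simultaneous confidence bands, on every dataset where the latter is positive. At regular parameters, our critical value is $z+H/\sqrt n+o(n^{-1/2})$, where $z$ is the uncorrected normal quantile and $H$ is a mean curvature. A matching converse determines, on average over any neighborhood and up to $o(1/n)$, the largest expected guarantee that a valid procedure can offer.

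**Keywords:** Personalized medicine; Treatment strategy; Confidence bound; Selective inference; Second-order optimality.

## 1 Introduction

When a randomized trial suggests that some patients would do better on an alternative treatment, one must decide who should switch and state how much the switch will gain. The same data usually serve both purposes. The gain of interest is then that of an estimated strategy, and a bound designed for a fixed strategy need not cover it.

Balazard et al. (2019) maximize the estimated gain minus $z$ standard errors, where $z$ is the normal quantile of order $1-\alpha$. They call the result the max lower bound strategy. Their Theorem 1 concerns a linear model with one bounded covariate and a significant interaction. If some patients benefit significantly at the individual level, the strategy switches all of them and its bound is positive. Otherwise it switches no one. The bound is a Bayesian credible quantile, and its coverage is examined only by simulation.

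The closest later work is that of Chernozhukov et al. (2025). They maximize the same criterion with $z$ replaced by the critical value $\bar c$ of a simultaneous band. This gives a valid bound, but $\bar c$ can grow like the square root of the number of covariates, and it does not decrease with the sample size. Andrews and Chen (2025) show that every valid procedure is weakly dominated by a maximin decision over some confidence set. They identify an optimal procedure when the parameter is scalar and the loss is monotone. For finitely many candidates, Andrews et al. (2024) and Zrnic and Fithian (2024) reduce the correction when the winner stands out. With a continuous covariate, however, the selected strategy has arbitrarily close competitors.

Our objective is to prove the theorem of Balazard et al. with a true confidence bound, in any dimension, and with the smallest possible correction. We construct a data-dependent critical value in two versions. The first applies in any dimension and strictly improves the simultaneous bound. The second keeps the test and the conclusions of their theorem unchanged. In both, the expected guarantee at a regular parameter is

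$$\Theta(\mathtt{opt})-\frac{zs}{\sqrt n}-\frac1n\Big\{\frac A2-\Big(1+\frac{z^2}2\Big)B\Big\}+o\Big(\frac1n\Big),$$

where $\Theta(\mathtt{opt})$ is the optimal gain and $s,A,B$ are explicit. We prove that no valid procedure improves this expansion on average over a neighborhood, whatever strategy it selects.

Section 2 sets up the model. Section 3 describes the max lower bound strategy in any dimension and the drawbacks of a fixed critical value. Section 4 presents the calibrated strategy and the main results. Longer proofs are in Appendix A.

## 2 Strategy-aware confidence bounds

A patient has covariates $X$, a treatment $T$ (reference $=1$, alternative $=0$) and an outcome

$$Y=\psi_0(X)^\top\gamma+T\Delta(X)+\varepsilon,\qquad \Delta(x)=\psi(x)^\top\beta,\qquad \beta\in\mathbb R^p,\quad p\ge2 .$$

As in Balazard et al., the errors are independent and Gaussian with known variance, the design is conditioned on, and the target distribution $\mathbb P_X$ is known. The least squares estimator satisfies $\hat\beta\sim\mathcal N(\beta,\Sigma)$, with $\Sigma$ known and positive definite. We assume only that $\psi(X)$ is integrable and is not confined to a proper linear subspace.

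The *univariate model* is the case $\psi(x)=(1,x)^\top$, $\beta=(\beta_2,\beta_3)$, where the support of $\mathbb P_X$ is bounded, with extreme points $x_0<x_1$.

A strategy $\mathtt{pol}$ gives the reference treatment with probability $\mathtt{pol}(x)\in[0,1]$. Its gain over $\mathtt{ref}\equiv1$ is

$$\Theta(\mathtt{pol})=\mathbb E_X[-\Delta(X)(1-\mathtt{pol}(X))].$$

The largest gain is $g(\beta)=\Theta(\mathtt{opt})=\mathbb E_X[(-\Delta(X))_+]$. We write $z_\Delta(x)$ for $\psi(x)^\top\hat\beta$ divided by its standard error. We fix $\alpha\in(0,1/2)$, denote by $\varphi$ and $\bar\Phi$ the standard normal density and tail, and define $z>0$ by $\bar\Phi(z)=\alpha$.

**Definition 1** (Valid procedure)**.** *A procedure maps $\hat\beta$, and possibly an independent uniform variable $U$, to a strategy $\widetilde{\mathtt{pol}}$ and a real number $\tilde L$. It is valid if $\mathbb P_\beta(\Theta(\widetilde{\mathtt{pol}})\ge\tilde L)\ge1-\alpha$ for every $\beta$.*

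This covers every method that is unchanged when a prognostic term $\psi_0(X)^\top\gamma'$ is added to the outcomes. Such a method depends only on $\hat\beta$ and on the residuals, which are independent of $\hat\beta$ and have a known law.

We standardize by setting

$$\theta=\Sigma^{-1/2}\beta,\qquad W=\Sigma^{-1/2}\hat\beta=\theta+Z,\qquad a(x)=-\Sigma^{1/2}\psi(x),$$

where $Z\sim\mathcal N(0,I_p)$. A strategy matters only through the vector $m=\mathbb E_X[a(X)(1-\mathtt{pol}(X))]$, and measurability of a procedure refers to this vector. The gain is $\langle\theta,m\rangle$, its estimate is $\langle W,m\rangle$, and the standard error is $\|m\|$.

The set $K$ of all such vectors is convex and contains $0$. It is compact, by weak-$*$ compactness of the set of strategies. We let

$$h(\theta)=\max_{m\in K}\langle\theta,m\rangle=g(\beta),\qquad F(\theta)=\{m\in K:\langle\theta,m\rangle=h(\theta)\}.$$

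Let $C$ be the closed cone generated by $K$. It has non-empty interior, by the assumption on $\psi(X)$. For a closed convex cone $G$, put

$$D_G(w)=\max\{\langle w,u\rangle:u\in G,\ \|u\|\le1\}.$$

Then $D_C(W)$ is the distance from $W$ to the polar cone $\{h=0\}$. Its square is the likelihood ratio statistic for the hypothesis $\Theta(\mathtt{opt})=0$.

## 3 Choice of a critical value

### 3.1 The individual and aggregated levels

For $c\ge0$, define

$$\hat q_c(\mathtt{pol})=\langle W,m\rangle-c\|m\|,\qquad L_c(w)=\max_{m\in K}\{\langle w,m\rangle-c\|m\|\}.$$

We abbreviate $L_c(W)$ to $L_c$. Let $\widehat{\mathtt{mlb}}(c)$ be a maximizer of $\hat q_c$ if $L_c>0$, and $\mathtt{ref}$ otherwise. The credible quantile of Balazard et al. is $\hat q_z$.

The next proposition follows from the usual duality between penalized and maximin decisions (see Manski, 2021; Andrews and Chen, 2025).

**Proposition 1.** *Let $c>0$.*

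*(i) $L_c(w)=\min\{h(\vartheta):\|\vartheta-w\|\le c\}$, and $L_c(w)>0$ if and only if $D_C(w)>c$.*

*(ii) Where $L_c(w)>0$, the maximizer $m_c(w)$ is unique and continuous in $(c,w)$. With $u_c=m_c/\|m_c\|$, the unique minimizer is $\vartheta_c=w-cu_c$, and $m_c\in F(\vartheta_c)$.*

*(iii) If $L_c>0$, then, for $\mathbb P_X$-almost every $x$, $\widehat{\mathtt{mlb}}(c)$ gives the alternative if $\langle\vartheta_c,a(x)\rangle>0$ and the reference if $\langle\vartheta_c,a(x)\rangle<0$. In particular, it gives the alternative if $z_\Delta(x)<-c$.*

To recover the theorem of Balazard et al., consider the univariate model and put

$$e=\lim_{x\to-\infty}\frac{a(x)}{\|a(x)\|},\qquad e_0=\frac{a(x_0)}{\|a(x_0)\|}.$$

Then $\langle W,e\rangle$ is the interaction statistic and $\langle W,e_0\rangle=-z_\Delta(x_0)$.

Suppose $\langle W,e\rangle>z$; the opposite sign is symmetric. The concave function $x\mapsto\langle W,a(x)\rangle-z\|a(x)\|$ tends to $+\infty$ at $-\infty$ and to $-\infty$ at $+\infty$. Hence $\{x:z_\Delta(x)<-z\}$ is a half-line $(-\infty,X_\alpha)$. Every non-zero $m\in K$ is a positive multiple of $a(\bar x)$, where $\bar x\ge x_0$ is the mean covariate of the switched patients. Since also $e_0\in C$, we have $L_z>0$ if and only if $x_0<X_\alpha$. In that case all patients below $X_\alpha$ are switched.

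Balazard et al. maximize over a restricted class of strategies, whereas we maximize over all of them. Since $\langle\vartheta_z,e\rangle>0$, our maximizer is a threshold rule, possibly randomized on one atom. The two maximizers agree whenever ours lies in their class.

### 3.2 Problems of a fixed critical value

For a closed convex cone $G\ne\{0\}$, let $c(G)$ solve $\mathbb P(D_G(Z)>c)=\alpha$. By Lemma A1, $c(G)$ is strictly increasing in $G$, and it equals $z$ for a ray.

The simultaneous critical value is $\bar c=c(C)>z$; bands of this kind go back to Bohrer and Francis (1972). The pair $(\widehat{\mathtt{mlb}}(\bar c),L_{\bar c})$ is the rule of Chernozhukov et al. (2025) for our class of strategies. No smaller constant is valid, as one sees at $\beta=0$. If $\psi(x)=(1,x)$ and $X$ has support $\mathbb R^d$, then $C$ is a half-space and $\bar c^2$ exceeds the $(1-\alpha)$-quantile of $\chi^2_d$.

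In all asymptotic statements, $\Sigma=V/n$ with $V$ fixed, as when a design is replicated. We call $\beta$ *regular* if $g(\beta)>0$ and $g$ is twice continuously differentiable near $\beta$. At such a point, put

$$s^2=\nabla g^\top V\nabla g,\qquad A=\operatorname{tr}(V\nabla^2g),\qquad B=\frac{\nabla g^\top V(\nabla^2g)V\nabla g}{s^2},\qquad H=\frac{A-B}{s}.$$

Convexity of $g$ gives $H\ge0$. Geometrically, $H$ is the sum of the principal curvatures of the level set of $g$ through $\beta$, in the coordinates $V^{-1/2}\beta$.

**Proposition 2.** *At a regular $\beta$,*

$$\mathbb P_\beta\big(\Theta(\widehat{\mathtt{mlb}}(z))<L_z\big)=\alpha+\varphi(z)H/\sqrt n+o(n^{-1/2}).$$

The credible bound is therefore not valid for large $n$ when $H>0$. Its defect is only of order $n^{-1/2}$, while the simultaneous correction $\bar c-z$ does not vanish. This suggests letting the critical value depend on the data.

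## 4 Calibrated max lower bound strategy

### 4.1 Definition

Each version is specified by an open region $R$ where we personalize, a largest critical value $c_0(w)>z$, and unit vectors $u(c,w)$ defined for $w\in R$ and $z\le c\le c_0(w)$.

- **Omnibus version** (any $p$). Take $R=\{D_C>\bar c\}$, $c_0(w)=\bar c$ and $u(c,w)=u_c(w)$. Here $R$ is the rejection region of the likelihood ratio test.
- **Unilateral version** (univariate model). Take $R=\{w:\langle w,e\rangle>z,\ \langle w,e_0\rangle>z\}$, $c_0(w)=\langle w,u_z(w)\rangle$ and $u(c,w)=u_z(w)$. Here $R$ is case (i) of the theorem of Balazard et al. for a positive interaction.

We invert a nested family of tests, indexed by $k\in[z,\infty]$. Let

$$\kappa_k(w)=\min\Big\{k,\ \frac{z+kc_0(w)}{1+k}\Big\},\qquad \kappa_\infty(w)=c_0(w).$$

As $k$ grows, $\kappa_k(w)$ increases continuously from $z$ to $c_0(w)$. It stays strictly below $c_0(w)$ for finite $k$.

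Let $E_\theta(k)$ be the set of $w\in R$ that satisfy at least one of

$$\|w-\theta\|^2\ge k^2(1+\|\theta\|), \tag{1}$$

$$\langle w-\theta,u(c,w)\rangle\ge c\quad\text{for some }c\in[\kappa_k(w),c_0(w)]. \tag{2}$$

Condition (2) says that a bound with critical value $c$ would fail to lie below the true gain at $\theta$. Condition (1) discards distant parameters. The sets $E_\theta(k)$ decrease with $k$. Put

$$\pi(\theta,k)=\mathbb P(\theta+Z\in E_\theta(k)),\qquad k(\theta)=\inf\{k\ge z:\pi(\theta,k)\le\alpha\}+(1+\|\theta\|)^{-2},$$

with $\inf\emptyset=\infty$. The last term is there because the infimum need not be attained. For $w\in R$, let

$$S(w)=\{\theta:w\notin E_\theta(k(\theta))\},\qquad \hat k(w)=\sup_{\theta\in S(w)}k(\theta),\qquad \hat c(w)=\kappa_{\hat k(w)}(w).$$

The set $S(w)$ contains $w$. We write $\hat c=\hat c(W)$.

If $W\in R$, the *calibrated strategy* $\widehat{\mathtt{cal}}$ is $\widehat{\mathtt{mlb}}(\hat c)$ in the omnibus version and $\widehat{\mathtt{mlb}}(z)$ in the unilateral version. Its bound is $\hat L=\hat q_{\hat c}(\widehat{\mathtt{cal}})$. If $W\notin R$, we return $\mathtt{ref}$ and $\hat L=0$.

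Our first main result holds at every sample size and needs no smoothness.

**Theorem 1.** *For every $\Sigma$ and $\mathbb P_X$ as in Section 2, the following hold.*

*(i) In both versions, $(\widehat{\mathtt{cal}},\hat L)$ is valid.*

*(ii) In both versions, a positive proportion of patients is switched, and $\hat L>0$, if and only if $W\in R$. In that case the switched patients include almost all those with $z_\Delta(x)<-\hat c$ (omnibus version) or with $z_\Delta(x)<-z$ (unilateral version).*

*(iii) In the omnibus version, $\hat c<\bar c$ and $\hat L>L_{\bar c}$ whenever $L_{\bar c}>0$. Moreover, a valid procedure whose bound is positive on $R$ has an almost surely non-positive bound outside $R$.*

The unilateral version is thus the theorem of Balazard et al. with a confidence bound in place of the credible bound. The omnibus version extends it to any dimension, and shows that the simultaneous rule is inadmissible in every model of Section 2.

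The second main result says that this finite-sample protection is achieved at the lowest possible asymptotic cost. At a regular $\beta$, let

$$G_n(\beta)=g(\beta)-\frac{zs}{\sqrt n}-\frac1n\Big\{\frac A2-\Big(1+\frac{z^2}2\Big)B\Big\}.$$

**Theorem 2.** *(i) Uniformly on compact sets of regular parameters, with $\beta_3>0$ in the unilateral version,*

$$\hat c=z+\frac H{\sqrt n}+o_{\mathbb P}(n^{-1/2}),\qquad \mathbb E_\beta\hat L=G_n(\beta)+o(1/n).$$

*(ii) Let $(\widetilde{\mathtt{pol}}_n,\tilde L_n)$ be any valid procedures with $\tilde L_n\le g(\hat\beta)$. For every continuously differentiable $\omega\ge0$ whose support is a compact set of regular parameters,*

$$\limsup_{n\to\infty}\ n\int\big\{\mathbb E_\beta\tilde L_n-G_n(\beta)\big\}\,\omega(\beta)\,d\beta\le0 .$$

The condition $\tilde L_n\le g(\hat\beta)$ says that the guarantee does not exceed the largest estimated gain, and $\hat L$ satisfies it. Some such condition is needed, since a valid procedure may report an arbitrarily large number with probability $\alpha$. The support of $\omega$ can be as small as one wishes.

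For comparison, expansion (6) of the Appendix gives $\mathbb E_\beta L_{\bar c}=g(\beta)-\bar cs/\sqrt n+O(1/n)$. The simultaneous rule therefore loses a factor $\bar c/z$ already in the first-order term.

### 4.2 Illustration

Consider the univariate model with $\beta_3>0$ and $g(\beta)>0$. Suppose that $X$ has a continuous density $f_X$ near $\rho=-\beta_2/\beta_3$. Then

$$\nabla g=-\mathbb E_X[\psi(X)\mathbb 1_{X<\rho}],\qquad \nabla^2g=f_X(\rho)\psi(\rho)\psi(\rho)^\top/\beta_3,$$

so $\beta$ is regular. Let $\bar x=\mathbb E_X[X\mid X<\rho]$, and let $r$ be the correlation between the estimates of $\Delta(\rho)$ and $\Delta(\bar x)$. We obtain

$$H=\frac{f_X(\rho)\,\psi(\rho)^\top V\psi(\rho)\,(1-r^2)}{\beta_3\,\mathbb P_X(X<\rho)\sqrt{\psi(\bar x)^\top V\psi(\bar x)}}.$$

Balazard et al. use this correlation to measure how close their strategy is to the individual one. The formula shows that it also governs the coverage error.

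One of their scenarios has $X$ uniform on $[-1,1]$, $\beta=(0.3,1)$, unit noise variance and $n=300$. With balanced allocation, $V=\operatorname{diag}(4,12)$ and $H\approx0.31$. Then

$$z+H/\sqrt n\approx1.66,\qquad \bar c\approx2.14\qquad(\alpha=0.05).$$

The leading terms of Proposition 2 give an error probability of about $0.052$, which is consistent with the approximate coverage that they report. The values $1.66$ and $0.052$ come from the expansions and are not exact at $n=300$.

### 4.3 Properties

A first-order form of Theorem 2 holds without regularity, including when a positive proportion of patients is indifferent between the treatments. For $g(\beta)>0$, let $c^*(\beta)=c(C_\theta)$, where $C_\theta$ is the cone generated by $F(\theta)$. This number does not depend on $n$. It is smaller than $\bar c$ by Lemma A1, and it equals $z$ if $\mathbb P_X(\Delta(X)=0)=0$.

**Proposition 3.** *Let $g(\beta)>0$. If $c>c^*(\beta)$, the omnibus version satisfies $\mathbb P_\beta(\hat L\ge L_c)\to1$. If $0<c<c^*(\beta)$, no sequence of valid procedures has this property.*

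We now explain why the second version uses a unilateral interaction test. Define $z'$ by $\bar\Phi(z')=\alpha/2$. The bilateral test of Balazard et al. rejects when

$$\{\langle W,e\rangle>z',\ z_\Delta(x_0)<-z\}\quad\text{or}\quad\{\langle W,e\rangle<-z',\ z_\Delta(x_1)<-z\}.$$

Their Appendix C1 argues, without proof, that its level should be $\alpha$. This is not so in general.

**Proposition 4.** *The supremum of the rejection probability of the bilateral test, over univariate models with $\Theta(\mathtt{opt})=0$, is $\alpha+\bar\Phi(2z'-z)$. For $\alpha=0.05$ this is about $0.061$.*

*Proof.* By symmetry, assume $\mu=\langle\theta,e\rangle\ge0$. Since $\Delta(x_0)\ge0$, the rejection probability is at most

$$\min\{\alpha,\bar\Phi(z'-\mu)\}+\bar\Phi(z'+\mu).$$

This increases up to $\mu=z'-z$ and decreases afterwards, which gives the upper bound.

Conversely, fix a diagonal $\Sigma$ and take $\mu=z'-z$, support $[-b,b]$ and $\beta_2=b\beta_3$. Then $\Delta\ge0$ on the support. Put $\xi=\langle Z,e\rangle$. As $b\to\infty$, we have $-z_\Delta(-b)\to\xi$ and $-z_\Delta(b)\to-2\mu-\xi$. The rejection probability therefore tends to $\mathbb P(\xi>z)+\mathbb P(\xi<z-2z')$. □

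## 5 Discussion

The max lower bound strategy can carry a finite-sample frequentist guarantee in any dimension. At regular parameters, the necessary and sufficient correction to the normal quantile is $H/\sqrt n$. To our knowledge, the uniform strict improvement in Theorem 1 and the matching bounds in Theorem 2 are new.

Several ingredients come from earlier work. Taking the worst case over a confidence set is the device of Berger and Boos (1994). Zrnic and Fithian (2024) invert parameter-dependent tests to improve simultaneous intervals for a winner, and the revised version of Chernozhukov et al. (2025) also considers a two-step critical value. Our construction does not set aside a fixed part of $\alpha$ for a first step. It spends the error probability that the simultaneous rule leaves unused at each $\beta\ne0$.

Curvature corrections for a fixed smooth function of a normal mean are due to Efron (1985). For the target $\Theta(\mathtt{opt})$, his correction is $H/(2\sqrt n)$ in our notation. Theorem 2 shows that guaranteeing the gain of the strategy actually used requires twice as much. Our converse averages coverage over a smooth prior and integrates by parts, as in the theory of matching priors (Stein, 1985).

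The results are limited to the Gaussian linear model with known variance and known target distribution, and the expansions keep $p$ fixed. Computing $\hat c$ requires Gaussian probabilities and a maximization over $S(W)$, for which we give no efficient algorithm. The size of the improvement in small trials remains to be studied numerically.

## Appendix A: Proofs

### A1 Proof of Proposition 1

We have $\langle w,m\rangle-c\|m\|=\min_{\|\vartheta-w\|\le c}\langle\vartheta,m\rangle$. The minimax theorem for a bilinear function on two compact convex sets gives the formula in (i). The criterion for positivity follows from the definition of $C$.

Suppose $L_c(w)>0$. Any maximizer $m$ is non-zero and forms a saddle point with any minimizer $\vartheta$. Thus $m\in F(\vartheta)$ and $\vartheta=w-cm/\|m\|$. As this holds for every such pair, $\vartheta$ and $u=m/\|m\|$ are unique. The identity $L_c(w)=\|m\|(\langle w,u\rangle-c)$ then determines $m$. A unique maximizer of a jointly continuous function over a fixed compact set is continuous in the parameters. This proves (ii).

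For a strategy with vector $m$,

$$h(\vartheta)-\langle\vartheta,m\rangle=\mathbb E_X\big[\langle\vartheta,a(X)\rangle_+\,\mathtt{pol}(X)+\langle\vartheta,a(X)\rangle_-\,(1-\mathtt{pol}(X))\big].$$

This vanishes at $(\vartheta_c,m_c)$, which gives the first part of (iii). The second follows from $\langle\vartheta_c,a(x)\rangle\ge\langle W,a(x)\rangle-c\|a(x)\|$. □

### A2 Proof of Theorem 1

For $v\ne0$, let $C_v$ be the cone generated by $F(v)$ if $h(v)>0$, and let $C_v=C\cap v^\perp$ if $h(v)=0$. Both are closed and convex. In the first case this is because $F(v)$ is compact, convex and does not contain $0$.

**Lemma A1.** *(a) Let $G\subsetneq G'$ be closed convex cones and $c>0$. Then $D_G(Z)$ and $D_{G'}(Z)$ have no atom at $c$, and $\mathbb P(D_G(Z)\ge c)<\mathbb P(D_{G'}(Z)\ge c)$.*

*(b) For every $v\ne0$, $C_v\subsetneq C$.*

*(c) If $\vartheta_j\to v\ne0$ and $m_j\in F(\vartheta_j)\setminus\{0\}$, every limit point of $m_j/\|m_j\|$ lies in $C_v$.*

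*Proof.* (a) By homogeneity, each ray from the origin meets a level set $\{D_G=c\}$ at most once, so this set is null. A unit vector $u\in G'\setminus G$ has $D_G(u)<1=D_{G'}(u)$. Hence the open set $\{D_G<c<D_{G'}\}$ is non-empty, while $D_G\le D_{G'}$ everywhere.

(b) If $h(v)=0$, this holds because $C$ has interior points. Suppose $h(v)>0$ and $C_v=C$. Then $\langle v,m\rangle>0$ for every non-zero $m\in K$. So $a$ has integral zero over every measurable subset of $\{x:\langle v,a(x)\rangle\le0\}$, and vanishes almost everywhere on that set. It follows that $F(v)$ is the single point $\mathbb E_Xa(X)$. Then $C$ is a ray, which is impossible for $p\ge2$.

(c) Pass to a subsequence with $m_j\to m$ and $m_j/\|m_j\|\to u$. By continuity of $h$, we have $m\in F(v)$. If $h(v)>0$, then $m\ne0$ and $u=m/\|m\|\in C_v$. If $h(v)=0$, then $\langle v,u\rangle\le0$ because $u\in C$, and $\langle v,u\rangle\ge0$ because $\langle\vartheta_j,m_j\rangle\ge0$. □

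The next lemma shows that the most conservative test leaves some error probability unused.

**Lemma A2.** *We have $\pi(\theta,\infty)<\alpha$ for every $\theta$, except that $\pi(0,\infty)=\alpha$ in the omnibus version.*

*Proof.* Condition (1) never holds for $k=\infty$.

*Omnibus version.* The set $E_\theta(\infty)$ is contained in $\{w:D_C(w-\theta)\ge\bar c\}$, which has probability $\alpha$ under $\theta$. For $\theta=0$, we have $E_0(\infty)=R$.

Let $\theta\ne0$, and choose a unit vector $u\in C\setminus C_\theta$. We claim that $\theta+\bar cu$ is not in the closure of $E_\theta(\infty)$. Otherwise there are $w_j\to\theta+\bar cu$ in $R$ with $\langle w_j-\theta,u_{\bar c}(w_j)\rangle\ge\bar c$. This forces $u_{\bar c}(w_j)\to u$, so that $\vartheta_{\bar c}(w_j)\to\theta$. Lemma A1(c) gives $u\in C_\theta$, a contradiction.

Every neighborhood of $\theta+\bar cu$ meets the open set $\{w:D_C(w-\theta)>\bar c\}$. The claim therefore gives $\pi(\theta,\infty)<\alpha$.

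*Unilateral version.* Here $E_\theta(\infty)=\{w\in R:\langle\theta,u_z(w)\rangle\le0\}$. We use the classical fixed-sequence argument (see Hsu and Berger, 1999) to place this set in a half-plane of probability at most $\alpha$.

If $\beta_3\le0$, take the half-plane $\{\langle w,e\rangle>z\}$. If $\beta_3>0$, let $\rho=-\beta_2/\beta_3$. For $w\in E_\theta(\infty)$, write $u_z(w)=a(\bar x)/\|a(\bar x)\|$. A non-positive gain means $\bar x\ge\rho$, and $L_z(w)>0$ means $\bar x<X_\alpha$. Hence $\rho<X_\alpha$, that is, $\langle w,a(\rho)\rangle>z\|a(\rho)\|$. This half-plane has probability $\alpha$, since $\Delta(\rho)=0$.

Finally, $R$ is a wedge of opening less than $180^\circ$. It omits a subset of positive measure of every half-plane, so the inequality is strict. □

We also need control at infinity. Let $\kappa_k^*$ be the constant $\kappa_k$ in the omnibus version, and $\kappa_k^*=k$ in the unilateral version.

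**Lemma A3.** *Let $\|\theta_j\|\to\infty$ and $\theta_j/\|\theta_j\|\to v$, with $h(v)>0$ in the unilateral version. For every finite $k$,*

$$\limsup_j\pi(\theta_j,k)\le\mathbb P(D_{C_v}(Z)\ge\kappa_k^*).$$

*The right side is less than $\alpha$ for large $k$.*

*Proof.* Fix $\zeta$ such that $w_j=\theta_j+\zeta\in E_{\theta_j}(k)$ along a subsequence. Condition (1) eventually fails, so (2) holds.

Also, $\kappa_k(w_j)=\kappa_k^*$ eventually. In the unilateral version this is because $c_0(w_j)=z+L_z(w_j)/\|m_z(w_j)\|\to\infty$.

Thus $\langle\zeta,u_{c_j}(w_j)\rangle\ge\kappa_k^*$ for some $c_j\in[z,\bar c]$. Now $\vartheta_{c_j}(w_j)/\|\theta_j\|\to v$, and $F$ is invariant under positive scaling. Lemma A1(c) gives $D_{C_v}(\zeta)\ge\kappa_k^*$. The reverse Fatou lemma proves the inequality.

As $k\to\infty$, the right side tends to $0$ in the unilateral version. In the omnibus version it tends to $\mathbb P(D_{C_v}(Z)\ge\bar c)$, which is less than $\alpha$ by Lemma A1(a) and (b). □

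**Lemma A4.** *Let $(w_j)$ be a sequence in $R$. Suppose that it is constant, or that $w_j/t_j\to v_0$ with $t_j\to\infty$ and $h(v_0)>0$. In the latter case, for the unilateral version, suppose also that $\langle v_0,e\rangle>0$. Then $\limsup_j\hat k(w_j)<\infty$. In the non-constant case, moreover,*

$$\sup_{\theta\in S(w_j)}\|\theta-w_j\|=O(\sqrt{t_j}). \tag{3}$$

*Proof.* Suppose the first claim fails. Along a subsequence there are $\theta_j\in S(w_j)$ with $k(\theta_j)\to\infty$. Therefore

$$\text{for every finite }k,\qquad \pi(\theta_j,k)>\alpha\quad\text{for all large }j. \tag{4}$$

Since $\theta_j\in S(w_j)$, the inequality in (2) fails at $c=c_0(w_j)$. In the omnibus version this gives $h(\theta_j)>L_{\bar c}(w_j)$, so $\theta_j$ stays away from $0$. In the unilateral version it gives $\langle\theta_j,u_z(w_j)\rangle>0$.

*Step 1: bounded subsequences.* Suppose $\theta_j\to\theta$ along a subsequence. By compactness of the range of $c$, a point that lies in infinitely many $E_{\theta_j}(k)$ lies in $E_\theta(k)$. The laws of $\theta_j+Z$ converge in total variation. So (4) and the reverse Fatou lemma give $\pi(\theta,k)\ge\alpha$ for every finite $k$.

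By continuity in $c$, the sets $E_\theta(k)$ decrease to $E_\theta(\infty)$. Thus $\pi(\theta,\infty)\ge\alpha$, contrary to Lemma A2.

*Step 2: unbounded subsequences.* We may now assume $\|\theta_j\|\to\infty$ and $\theta_j/\|\theta_j\|\to v$. Lemma A3 contradicts (4), unless we are in the unilateral version with $h(v)=0$.

In that case, put $\epsilon_j=\langle\theta_j,e_0\rangle$. By (4), $\mathbb P(\theta_j+Z\in R)>\alpha$ for large $j$, which forces $\epsilon_j>0$. Together with $h(v)=0$, this gives $\langle v,e_0\rangle=0$. The non-zero affine function $x\mapsto\langle v,a(x)\rangle$ then vanishes at $x_0$ and is non-positive on the support. Hence it is negative for all $x>x_0$.

*Step 3: $x_0$ is not isolated in the support.* Under either hypothesis on $(w_j)$, there is $\eta>0$ such that $X_\alpha\ge x_0+\eta$ at $w_j$, for large $j$. The mean covariate $\bar x_j$ of the switched patients then satisfies

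$$\bar x_j-x_0\ge\mathbb E_X[(X-x_0)\mathbb 1_{X<x_0+\eta}]>0 .$$

Hence $\limsup_j\langle v,u_z(w_j)\rangle<0$. This contradicts $\langle\theta_j,u_z(w_j)\rangle>0$.

*Step 4: $x_0$ is isolated.* The rest of the support is compact. So $F(\vartheta)\subset\mathbb R_+e_0$ whenever the direction of $\vartheta$ is close to $v$.

Take $k=z+1$, $\delta_j=\min(\epsilon_j,1)$ and $\xi=\langle Z,e_0\rangle$. Suppose that $j$ is large, $\theta_j+Z\in E_{\theta_j}(k)$ and $\|Z\|^2\le\|\theta_j\|$. Then $u_z(\theta_j+Z)=e_0$ and (1) fails. Condition (2) gives

$$\xi\ge\min\Big\{k,\ \frac{z+k(\epsilon_j+\xi)}{1+k}\Big\},$$

which implies $\xi\ge z+\delta_j$. Since $\theta_j+Z\in R$ always implies $\xi>z-\epsilon_j$, we obtain

$$\pi(\theta_j,k)\le\bar\Phi(z+\delta_j)+\mathbb P\big(z-\epsilon_j<\xi<z+\delta_j,\ \|Z\|^2>\|\theta_j\|\big).$$

The first term is at most $\alpha-\varphi(z+1)\delta_j$. The second is $o(\delta_j)$. This is immediate when $\epsilon_j\ge1$. When $\epsilon_j<1$, it follows from the independence of $\xi$ and the orthogonal coordinate of $Z$. This contradicts (4), and the first claim is proved.

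Finally, if $\hat k(w_j)\le k_0$, every $\theta\in S(w_j)$ satisfies

$$\|w_j-\theta\|^2<k_0^2(1+\|w_j\|+\|w_j-\theta\|).$$

This gives (3). □

*Proof of Theorem 1.* By Proposition 1(ii), each $E_\theta(k)$ is relatively closed in $R$. The set $\{\hat k>k\}$ is the union of the open sets $R\setminus E_\theta(k(\theta))$ over those $\theta$ with $k(\theta)>k$. The procedure is therefore measurable.

(i) By monotonicity in $k$ and Lemma A2, we have $\pi(\theta,k(\theta))\le\alpha$. If $W\notin R$, the gain and the bound are both zero. If $W\in R\setminus E_\theta(k(\theta))$, then $\theta\in S(W)$, so $\hat c\in[\kappa_{k(\theta)}(W),c_0(W)]$. The failure of (2) gives $\langle W-\theta,u(\hat c,W)\rangle<\hat c$, which is $\Theta(\widehat{\mathtt{cal}})>\hat L$.

(ii) and (iii) Let $W\in R$. Lemma A4 gives $\hat k(W)<\infty$, hence $\hat c<c_0(W)$. In the unilateral version, $\hat L=(c_0(W)-\hat c)\|m_z(W)\|>0$. In the omnibus version,

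$$\hat L=L_{\hat c}\ge L_{\bar c}+(\bar c-\hat c)\|m_{\bar c}(W)\|>L_{\bar c}>0 .$$

The statements on the switched patients follow from Proposition 1.

At $\beta=0$ all gains vanish. A valid procedure thus has $\mathbb P_0(\tilde L>0)\le\alpha$, and in the omnibus version $\mathbb P_0(W\in R)=\alpha$. This proves the last assertion, since all the laws $\mathbb P_\beta$ are equivalent. □

### A3 Proof of Proposition 3

From now on, let $t=\sqrt n$ and multiply $K$ by $t$, so that it no longer depends on $n$. This multiplies all gains and bounds by $t$, and leaves strategies and critical values unchanged. With $v=V^{-1/2}\beta$, we have $\theta=tv$ and $h(v)=g(\beta)$.

Let $c>c^*(\beta)$. Choose a finite $k$ with $c^*(\beta)<\kappa_k<c$. Fix $\zeta$, and let $w_t=tv+\zeta$, which lies in $R$ for large $t$. By (3), any choice of $\theta_t\in S(w_t)$ satisfies $\theta_t/t\to v$. Lemma A3 then gives $\pi(\theta_t,k)<\alpha$ for large $t$.

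Hence $\hat k(w_t)\le k+o(1)$, and $\hat c(w_t)<c$ for large $t$. Dominated convergence proves the first claim.

Let $0<c<c^*(\beta)$. On the event $\{D_{C_v}(Z)>c\}$, some $m\in F(v)$ has $\langle Z,m\rangle>c\|m\|$, so $L_c>h(\theta)$. No strategy gains more than $h(\theta)$. Every valid procedure therefore satisfies

$$\mathbb P_\beta(\tilde L<L_c)\ge\mathbb P(D_{C_v}(Z)>c)-\alpha>0,$$

and this lower bound does not depend on $n$. □

### A4 Proofs of Proposition 2 and Theorem 2(i)

At a regular point $v$, put $\nu=\nabla h/\|\nabla h\|$ and $M=\nabla^2h$. Then $s=\|\nabla h\|$, $A=\operatorname{tr}M$ and $B=\nu^\top M\nu$. The field $\nu$ is continuously differentiable and homogeneous of degree $0$. Its Jacobian $J=(I-\nu\nu^\top)M/s$ satisfies

$$\nu^\top J=0,\qquad \operatorname{div}\nu=\operatorname{tr}J=H .$$

Uniformity on compact sets is obtained by working along arbitrary sequences $v_t\to v$.

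**Lemma A5.** *Let $v_t\to v$, where $v$ is regular, and $\langle v,e\rangle>0$ in the unilateral version. For each $b\ge0$,*

$$\pi(tv_t,z+b/t)=\alpha+\varphi(z)\{H(v)-b\}/t+o(1/t).$$

*Proof.* We may restrict $Z$ to values $\zeta$ with $\|\zeta\|\le\log t$, since the complement has probability $o(1/t)$. Let $w=tv_t+\zeta$ and $k=z+b/t$. For large $t$, we have $w\in R$, condition (1) fails, and $\kappa_k(w)=k$.

Write $\nu_t=\nu(v_t)$ and $J_t=J(v_t)$. By Proposition 1(ii),

$$u_c(w)=\nu\Big(v_t+\frac{\zeta-cu_c(w)}t\Big)=\nu_t+\frac{J_t(\zeta-c\nu_t)}t+o\Big(\frac{1+\|\zeta\|}t\Big),$$

uniformly in $\zeta$ and in $c\in[z,\bar c]$.

Decompose $\zeta=\xi\nu_t+\zeta'$ with $\zeta'\perp\nu_t$, and let $Q_t(\zeta)=\zeta^\top J_t(\zeta-z\nu_t)$. In both versions, uniformly in $c\in[z,c_0(w)]$,

$$\langle\zeta,u(c,w)\rangle-c=\xi-z+\frac{Q_t(\zeta)}t-(c-z)(1+o(1))+o\Big(\frac{1+\|\zeta\|^2}t\Big). \tag{5}$$

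Fix $\epsilon>0$. For large $t$, the event (2) therefore lies between the two events

$$\{\xi+P_t^\pm(\zeta)/t\ge z\},\qquad P_t^\pm(\zeta)=Q_t(\zeta)-b\pm\epsilon(1+\|\zeta\|^2).$$

The polynomials $P_t^\pm$ are quadratic, with bounded coefficients. Replace $P_t^\pm(\zeta)$ by $P_t^\pm(z\nu_t+\zeta')$. This can alter the event only if $|\xi-z|=O(\log^2t/t)$, and the two values then differ by $O(\log^3t/t)$. Given $\zeta'$, the event thus changes only for $\xi$ in an interval of length $O(\log^3t/t^2)$.

Let $Z'$ be the projection of $Z$ on $\nu_t^\perp$. Up to $o(1/t)$, the two probabilities are

$$\mathbb E\,\bar\Phi\Big(z-\frac{P_t^\pm(z\nu_t+Z')}t\Big)=\alpha+\frac{\varphi(z)}t\,\mathbb EP_t^\pm(z\nu_t+Z')+O(t^{-2}).$$

Since $\nu_t^\top J_t=0$, we have $\mathbb EQ_t(z\nu_t+Z')=\mathbb E[Z'^\top J_tZ']=H(v_t)$. Hence

$$\mathbb EP_t^\pm(z\nu_t+Z')=H(v_t)-b\pm\epsilon(p+z^2).$$

Letting $\epsilon\to0$ proves the lemma. □

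*Proof of Proposition 2.* When $L_z>0$, the error event is $\{\langle Z,u_z(W)\rangle>z\}$. By (5) with $c=z$, it lies between the same two events, with $b=0$. □

*Proof of Theorem 2(i).* Apply Lemma A5 with $b$ slightly above $H(v)$ and, if $H(v)>0$, slightly below it. Monotonicity in $k$ gives

$$t\{k(tv_t)-z\}\to H(v).$$

By (3), the same limit holds with $tv_t$ replaced by any $\theta_t\in S(tv_t)$. It therefore holds for $\hat k(tv_t)$, which equals $\hat c(tv_t)$ for large $t$. So $\hat c(tv)=z+H(v)/t+o(1/t)$, uniformly on compact sets. Since $W/t=v+Z/t$, the first claim follows.

For bounded $c>0$, we have $u_c(tv)=\nu+O(1/t)$. Both are unit vectors, so $\langle\nu,u_c(tv)\rangle=1-O(t^{-2})$. A Taylor expansion of $L_c(tv)=h(tv-cu_c(tv))$ gives

$$h(tv)-L_c(tv)=cs-\frac{c^2B}{2t}+o(1/t). \tag{6}$$

This is uniform for bounded $c\ge0$ and for $v$ in a compact set of regular points.

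In both versions, $\hat L(tv)=L_z(tv)-(\hat c-z)(s+o(1))$. In the unilateral version this follows from the definition. In the omnibus version it follows from

$$(\hat c-z)\|m_{\hat c}\|\le L_z-L_{\hat c}\le(\hat c-z)\|m_z\| .$$

Consequently,

$$h(tv)-\hat L(tv)=zs+\frac{sH-z^2B/2}t+o(1/t). \tag{7}$$

Apply (7) at $v+Z/t$ on the event $\{\|Z\|\le\log t\}$. The complement contributes $o(1/t)$ to expectations, because $0\le\hat L\le h(W)$. The linear terms in $Z$ have mean zero. Thus $s(v+Z/t)$ contributes $s(v)+o(1/t)$, and

$$\mathbb Eh(W)=th(v)+\frac A{2t}+o(1/t). \tag{8}$$

Subtract the expectation of (7) from (8), use $sH=A-B$, and divide by $t$. This gives the second claim. □

### A5 Proof of Theorem 2(ii)

We keep the scaling of Section A3 and regard $\omega$ as a function of $v$. By (8), it suffices to prove

$$\int\mathbb E_{tv}[h(W)-\tilde L]\,\omega(v)\,dv\ \ge\ \int\omega\Big\{zs+\frac{sH-z^2B/2}t\Big\}dv+o(1/t). \tag{9}$$

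*Step 1: a Lagrangian.* Let $\lambda=\omega s/\varphi(z)$, extended by zero. This function is non-negative, continuously differentiable and compactly supported. For $m\in K$ and $\ell\le h(tv)$, define

$$T_t(v;m,\ell)=\mathbb E[\omega(v-Z/t)]\,\{h(tv)-\ell\}+\mathbb E\big[\lambda(v-Z/t)\,\mathbb 1_{\langle tv-Z,m\rangle<\ell}\big]\ \ge0 .$$

Let $T_t(v,U)$ be its value when $(m,\ell)$ is the output of the procedure on the data $(tv,U)$. Integrate the validity constraint against $\lambda$, and change variables from the parameter to $W/t$. This gives

$$\int\mathbb E_{tv}[h(W)-\tilde L]\,\omega\,dv+\alpha\int\lambda\,dv\ \ge\ \int_{\{\omega>0\}}\mathbb E_UT_t(v,U)\,dv. \tag{10}$$

*Step 2: a bound for every output.* For $m\ne0$, put

$$u=m/\|m\|,\qquad r=(\langle tv,m\rangle-\ell)/\|m\|.$$

For $m=0$, let $u$ be any unit vector, and let $r=-\infty$ if $\ell>0$ and $r=+\infty$ otherwise. In all cases the event in the definition of $T_t$ is $\{\langle Z,u\rangle>r\}$.

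The gradients of $\omega$ and $\lambda$ are bounded and uniformly continuous. Uniformly in $v$, $u$ and $r$, we therefore have $\mathbb E\omega(v-Z/t)=\omega(v)+o(1/t)$ and

$$\mathbb E\big[\lambda(v-Z/t)\mathbb 1_{\langle Z,u\rangle>r}\big]=\lambda(v)\bar\Phi(r)-\frac{\varphi(r)\langle\nabla\lambda(v),u\rangle}t+o(1/t).$$

Fix $c_1>z+\alpha/\varphi(z)$, and let $c=\min(r_+,c_1)$. If $r\ge0$, then $\ell\le L_c(tv)$ by the definition of $L_c$. If $r<0$, the same holds because $L_0=h$. So $h(tv)-\ell$ is at least the bounded quantity (6). Hence, uniformly over the support of $\omega$ and over all outputs,

$$T_t\ \ge\ \omega s\,f(r)-\frac1t\Big\{\frac{\omega c^2B}2+\varphi(r)\langle\nabla\lambda,u\rangle\Big\}+o(1/t), \tag{11}$$

where $f(r)=\min(r_+,c_1)+\bar\Phi(r)/\varphi(z)$.

The function $f$ is continuous on $[-\infty,\infty]$, and its unique minimizer is $z$. Indeed, it decreases on $[-\infty,0]$, it has derivative $1-\varphi(r)/\varphi(z)$ on $(0,c_1)$, and it is at least $c_1>f(z)$ afterwards. It follows from (11) that

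$$N_t(v,U)=t\{T_t(v,U)-\omega(v)s(v)f(z)\}$$

is bounded below by a constant, for large $t$.

*Step 3: near-optimal outputs.* Fix $U$ and a point $v$ with $\omega(v)>0$. Consider any subsequence along which $N_t(v,U)$ is bounded above, and write $(m_t,\ell_t,u_t,r_t)$ for the corresponding quantities.

By (11), $f(r_t)\to f(z)$, so $r_t\to z$. Since $T_t$ is bounded, so is $h(tv)-\ell_t$. Therefore

$$\langle v,m_t\rangle=\frac{\ell_t+r_t\|m_t\|}t\to h(v).$$

As $F(v)=\{\nabla h(v)\}$, we obtain $m_t\to\nabla h(v)$ and $u_t\to\nu(v)$. Using (11) again,

$$\liminf_tN_t(v,U)\ \ge\ -\frac{\omega z^2B}2-\varphi(z)\langle\nabla\lambda,\nu\rangle .$$

If no such subsequence exists, this inequality is trivial.

*Step 4: integration by parts.* The gradient of $\lambda$ vanishes where $\omega=0$, since $\lambda\ge0$ is minimal there. Thus

$$-\varphi(z)\int_{\{\omega>0\}}\langle\nabla\lambda,\nu\rangle\,dv=\varphi(z)\int\lambda\operatorname{div}\nu\,dv=\int\omega sH\,dv .$$

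By Fatou's lemma, the right side of (10) is at least

$$\int\omega sf(z)\,dv+\frac1t\int\omega\Big(sH-\frac{z^2B}2\Big)dv+o(1/t).$$

Finally, $\omega sf(z)=z\omega s+\alpha\lambda$. The terms $\alpha\int\lambda$ cancel in (10), and (9) follows. □
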